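# A Short Proof of the SGD Error Bound on Volatile Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on preemptible cloud machines saves money, but the number of workers behind each stochastic gradient descent (SGD) update becomes random. Zhang, Wang, Joshi and Joe-Wong bounded the resulting error in terms of the expected reciprocal of that number. We prove their bound, with the same constants and step-size range, in one calculation from the definitions. Two tangent inequalities are added and expanded over pairs of workers. The diagonal pairs give the noise term, and the rest is bounded by minus a square. The proof needs no variance decomposition and cites no auxiliary result. We also prove their optimal bidding theorems by a pointwise comparison of costs.

## I. Introduction

A training job on volatile instances loses and regains workers as it runs. To decide how many machines to rent, and at what price, a user needs to know how these changes affect the trained model. The main theorem of Zhang et al. [1, Theorem 1] answers this question for smooth, strongly convex objectives. An iteration with $y_j$ active workers contributes an error proportional to $\mathbb E[1/y_j]$, and later iterations discount it geometrically. The bidding and provisioning rules of [1] rest on this bound.

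The shortest complete proof we know of prepares three intermediate results before solving a recursion:

- a second-moment bound for the averaged gradient, obtained through its variance;
- a sufficient-decrease inequality;
- the Polyak–Łojasiewicz (PL) inequality.

The proof in [1] uses the first without derivation, derives the second, and cites the third. This note reaches the recursion directly. Its contributions are as follows.

1. *Proving the error bound in one calculation (Section III).* We leave the gradients uncentered and count pairs of workers. Among the $y_j^2$ ordered pairs, only the $y_j$ diagonal ones carry additive noise, which explains the factor $1/y_j$. The remaining terms combine into a square. Biased gradients, non-identical workers and history-dependent preemptions need no extra step.

2. *Proving the optimal bids by coupling (Section IV).* We realize the prices seen under all bids with one uniform random variable. The bids of [1] are then cheapest at every value of that variable. This gives the uniform-bid and two-bid theorems together.

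## II. Related Work

We draw on convergence analyses of SGD, on a style of proof from worst-case analysis, and on work about spot markets.

**Convergence of SGD.** The closest antecedent of the error bound is due to Bottou, Curtis and Nocedal [2, Lemma 4.4 and Theorem 4.6], whose argument [1] adapts. Dutta et al. [3] apply it to a fixed number of synchronous workers. The route through the PL inequality goes back to Polyak [4] and was developed by Karimi, Nutini and Schmidt [5]. Their recent retrospective gives a short proof for unbiased gradients of bounded variance [6, Appendix C]. Ajalloeian and Stich [7] take the same route with biased gradients. Vaswani et al. [8, Appendix B.2] carry out the mini-batch variance calculation for unbiased gradients under a growth condition. Our expansion over pairs is the textbook one behind additivity of variance, applied without centering.

**Weighted sums of inequalities.** Adding inequalities so that the remainder is a sum of squares is standard in performance estimation; see de Klerk, Glineur and Taylor [9] and Taylor and Bach [10]. We borrow this method. The square that appears below is also the one that shows that strong convexity implies the PL inequality.

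**Bidding for spot instances.** The price model follows Zheng et al. [11]. In [1], monotonicity of the cost is obtained by integration by parts for one bid, and is outlined with a figure for two bids. We keep the change of variables of [1] and combine it with the classical quantile coupling [12, Chapter 1].

## III. Error Analysis of SGD with Volatile Workers

Section III-A fixes the model. Section III-B states the bound and compares its proof with the usual one.

### A. Distributed SGD Model

A parameter server minimizes $G:\mathbb R^d\to\mathbb R$, starting from a possibly random point $\mathbf w_0$. In iteration $j$, a nonempty random set $\mathcal Y_j$ of $y_j\le n$ workers is active. Each active worker $i$ returns a mini-batch gradient $\mathbf g_j^{(i)}$ computed at $\mathbf w_{j-1}$, and the server sets

$$
\mathbf w_j=\mathbf w_{j-1}-\frac{\alpha}{y_j}\sum_{i\in\mathcal Y_j}\mathbf g_j^{(i)}. \tag{1}
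$$

Let $\mathbb E_j$ denote expectation conditional on $\mathbf w_0$, all earlier iterations, and $\mathcal Y_j$. Workers draw their own fresh mini-batches, so under this conditioning the gradients of any two distinct workers are independent. The sets $\mathcal Y_j$ may depend on the past in any way.

### B. Error Convergence with a Random Number of Workers

The following are the assumptions of [1], with the conditioning written out. All norms are Euclidean.

**Assumption 1 (Smoothness).** The gradient of $G$ is $L$-Lipschitz.

**Assumption 2 (Moments of one worker).** There are constants $\mu_G\ge\mu>0$, $M\ge0$ and $M_G\ge\mu_G^2$ such that, with $\mathbf v=\nabla G(\mathbf w_{j-1})$, every $i\in\mathcal Y_j$ satisfies

$$
\langle\mathbf v,\mathbb E_j\mathbf g_j^{(i)}\rangle\ge\mu\|\mathbf v\|^2,\qquad
\|\mathbb E_j\mathbf g_j^{(i)}\|\le\mu_G\|\mathbf v\|,\qquad
\mathbb E_j\|\mathbf g_j^{(i)}\|^2\le M+M_G\|\mathbf v\|^2. \tag{2}
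$$

If $G$ is also $c$-strongly convex, then for all $\mathbf w$ and $\mathbf h$,

$$
\frac c2\|\mathbf h\|^2\le G(\mathbf w+\mathbf h)-G(\mathbf w)-\langle\nabla G(\mathbf w),\mathbf h\rangle\le\frac L2\|\mathbf h\|^2. \tag{3}
$$

The left inequality is the definition of strong convexity. It makes $G$ coercive, so $G$ attains its minimum $G^*$ at some $\mathbf w^*$. The right inequality holds because the middle expression equals $\int_0^1\langle\nabla G(\mathbf w+t\mathbf h)-\nabla G(\mathbf w),\mathbf h\rangle\,dt$, whose integrand is at most $Lt\|\mathbf h\|^2$.

**Theorem 1 (SGD Error Bound; [1, Theorem 1]).** *Let Assumptions 1 and 2 hold, and let $G$ be $c$-strongly convex with $0<c\le L$. Fix $0<\alpha<\mu/(LM_G)$ and put $\beta=1-\alpha c\mu$. Then, for every $J$,*

$$
\mathbb E[G(\mathbf w_J)-G^*]\le\beta^J\,\mathbb E[G(\mathbf w_0)-G^*]+\frac{\alpha^2LM}{2}\sum_{j=1}^J\beta^{J-j}\,\mathbb E\Big[\frac1{y_j}\Big]. \tag{4}
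$$

The Appendix contains the proof.

*Remark 1 (Relation to the Printed Statement).* Two conventions are implicit in [1], and the bound fails without either one.

First, [1] has $\mathbb E[G(\mathbf w_0)]$ in place of the initial gap. That form follows from (4) when $G^*\ge0$, as it is for nonnegative losses. For $G(w)=w^2/2-1$, $w_0=0$ and exact gradients with $M=0$, it would read $0\le-\beta^J$.

Second, the workers must sample separately. Take $G(w)=w^2/2$ and $w_0=0$, and let two workers both return $w+\xi$ with the same uniform random sign $\xi$. The two assumptions hold with all constants equal to $1$. The error after one step is $\alpha^2/2$, whereas (4) would give $\alpha^2/4$.

*Remark 2 (What the Pair Count Saves).* Assumption 2 bounds raw second moments, and the proof needs the raw second moment of the average. The usual calculation passes from one to the other through variances. It centers each gradient, removes the cross terms, and adds back the squared mean.

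Under (2), it must also keep the subtracted terms $\|\mathbb E_j\mathbf g_j^{(i)}\|^2$ and cancel them afterwards. Dropping them replaces $M_G$ by $\mu_G^2+M_G/y_j$, which loses part of the step-size range when $y_j=1$. Counting uncentered pairs removes this detour. It also identifies $\mathbb E[1/y_j]$ as the probability that two active workers, drawn uniformly with replacement, coincide.

## IV. Optimal Spot Instance Bids

We now turn to the principal application of the error bound in [1].

**Price and Bidding Model.** The spot price $p$ is i.i.d. over time and constant within an iteration. It has a density on $[\underline p,\bar p]\subset[0,\infty)$ and distribution function $F$. Define

$$
F^{-1}(u)=\min\{t\in[\underline p,\bar p]:F(t)\ge u\}.
$$

Then $F(F^{-1}(u))=u$, and for $t\in[\underline p,\bar p]$ we have $F^{-1}(u)\le t$ exactly when $u\le F(t)$.

Let $1\le n_1<n$. The first $n_1$ workers bid $b_1$ and the others bid $b_2$, where $\underline p\le b_2\le b_1\le\bar p$ and $F(b_1)>0$. An iteration runs when $p\le b_1$. It has $y=n$ workers if $p\le b_2$ and $y=n_1$ otherwise, and each pays $p$ per unit time. Its expected duration $r(y)$ satisfies $0<r(n_1)\le r(n)$, because the server waits for the slowest worker.

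For $J$ iterations and a deadline $\theta$, the problem posed in [1] is

$$
\text{minimize}\quad J\,\mathbb E[\,p\,y\,r(y)\mid p\le b_1] \tag{5}
$$

$$
\text{subject to}\quad \mathbb E[1/y\mid p\le b_1]\le Q,\qquad \frac{J\,\mathbb E[r(y)\mid p\le b_1]}{F(b_1)}\le\theta. \tag{6}
$$

The first constraint encodes an error target $\epsilon$. If $M>0$ and $A$ bounds the expected initial gap, summing the series in (4) shows that one can take

$$
Q=\frac{2c\mu(\epsilon-\beta^JA)}{\alpha LM(1-\beta^J)}.
$$

The denominator in [1] is printed with $(\alpha c\mu)^J$ in place of $\beta^J$. The next theorem does not depend on the formula for $Q$.

**Theorem 2 (Optimal Bids; [1, Theorem 3]).** *Suppose $1/n\le Q\le1/n_1$ and $\theta\ge Jr(n)$. Put*

$$
\gamma^*=\frac{1/n_1-Q}{1/n_1-1/n},\qquad x^*=\frac J\theta\Big(r(n_1)+\gamma^*\big(r(n)-r(n_1)\big)\Big).
$$

*Then $b_1^*=F^{-1}(x^*)$ and $b_2^*=F^{-1}(\gamma^*x^*)$ solve (5)–(6).*

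*Remark 3 (Identical Bids).* Taking $Q=1/n$ gives $b_1^*=b_2^*=F^{-1}(Jr(n)/\theta)$. By (9) below, the resulting cost is nondecreasing in $J$. The best $J$ is therefore the smallest one for which the error bound meets the target. This recovers [1, Theorem 2].

## V. Discussion and Conclusion

The error bound for volatile workers follows from two tangent inequalities and a count of pairs. The optimal bids follow from one pointwise comparison.

For Theorem 1 the gain is modest, because the earlier argument is already short and rests on the same two tangent inequalities. We claim a more economical proof and no new mechanism of convergence. The centering and cancellation steps are gone, and the sufficient-decrease and PL steps become one completed square. For the bids, a single coupling replaces the integration by parts for one bid and supplies the monotonicity that [1] only outlines for two.

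## Appendix

*Proof of Theorem 1.* Let $\Delta_j=G(\mathbf w_j)-G^*\ge0$. Fix $j$, and write

$$
y=y_j,\qquad \mathbf g_i=\mathbf g_j^{(i)},\qquad \mathbf v=\nabla G(\mathbf w_{j-1}),\qquad \mathbf z=c(\mathbf w_{j-1}-\mathbf w^*).
$$

Every ordered pair of active workers satisfies

$$
\mathbb E_j\langle\mathbf g_i,\mathbf g_k\rangle\le M_G\|\mathbf v\|^2+M\,\mathbf 1\{i=k\}. \tag{7}
$$

For $i=k$ this is part of (2). For $i\ne k$, independence makes the left side $\langle\mathbb E_j\mathbf g_i,\mathbb E_j\mathbf g_k\rangle$, which is at most $\mu_G^2\|\mathbf v\|^2\le M_G\|\mathbf v\|^2$.

Apply (3) at $\mathbf w_{j-1}$. Add its right inequality with $\mathbf h=\mathbf w_j-\mathbf w_{j-1}$ to $\alpha c\mu$ times its left inequality with $\mathbf h=\mathbf w^*-\mathbf w_{j-1}$, and take $\mathbb E_j$. This gives the first line of

$$
\begin{aligned}
\mathbb E_j\Delta_j-\beta\Delta_{j-1}
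&\le\alpha\mu\Big(\langle\mathbf v,\mathbf z\rangle-\tfrac12\|\mathbf z\|^2\Big)-\frac\alpha y\sum_i\langle\mathbf v,\mathbb E_j\mathbf g_i\rangle+\frac{\alpha^2L}{2y^2}\sum_{i,k}\mathbb E_j\langle\mathbf g_i,\mathbf g_k\rangle\\
&\le\alpha\mu\Big(\langle\mathbf v,\mathbf z\rangle-\tfrac12\|\mathbf z\|^2-\|\mathbf v\|^2+\tfrac12\|\mathbf v\|^2\Big)+\frac{\alpha^2LM}{2y}\\
&=-\frac{\alpha\mu}2\|\mathbf v-\mathbf z\|^2+\frac{\alpha^2LM}{2y}.
\end{aligned} \tag{8}
$$

The second line uses the first inequality of (2), the pair bound (7), and $\alpha LM_G\le\mu$.

Dropping the square and taking expectations gives

$$
\mathbb E\Delta_j\le\beta\,\mathbb E\Delta_{j-1}+\tfrac12\alpha^2LM\,\mathbb E[1/y_j].
$$

Since $\alpha c\mu<(c/L)(\mu^2/M_G)\le1$, we have $\beta>0$, and induction on $J$ yields (4). ∎

*Proof of Theorem 2.* Given bids, put $x=F(b_1)$ and $\gamma=F(b_2)/x$. Let $U$ be uniform on $(0,1)$. The variable $F^{-1}(xU)$ has distribution function $\min\{F/x,1\}$, which is that of $p$ given $p\le b_1$. It is at most $b_2$ exactly when $U\le\gamma$. The cost (5) therefore equals

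$$
J\,\mathbb E\Big[F^{-1}(xU)\,\Big(n_1r(n_1)+\big(nr(n)-n_1r(n_1)\big)\mathbf 1\{U\le\gamma\}\Big)\Big]. \tag{9}
$$

For each value of $U$, both factors are nonnegative and nondecreasing in $x$ and $\gamma$.

The constraints (6) read

$$
\gamma\ge\gamma^*,\qquad x\ge\frac J\theta\Big(r(n_1)+\gamma\big(r(n)-r(n_1)\big)\Big).
$$

Every feasible pair thus has $\gamma\ge\gamma^*$ and $x\ge x^*$. The hypotheses give $0\le\gamma^*\le1$ and $0<x^*\le1$, so the stated bids are feasible and realize $(x^*,\gamma^*)$. They minimize the integrand of (9) for every $U$, and hence minimize the cost. ∎
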